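# Supporting Weights for Pareto-Optimal Matchings under Arbitrary Payoff Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pareto-optimal matching of highest welfare can be computed by a bilinear program that selects a weight for each of the $n$ agents. Van Rossum and Dollevoet showed that these weights may need a ratio of $(n-1)^{n-1}$, and did not obtain a valid upper bound. Since Pareto-optimality of a matching is ordinal, one may replace the payoffs by any encoding of the same preferences. We determine how much this gains when the encoding may depend on all preferences, but not on the welfare objective. An explicit encoding makes the weight bound $4^{n-2}$ valid for every instance, and on some instances every encoding requires $4^{n-o(n)}$. For preference lists of fixed length $\ell\ge3$, the optimal bound is $\Theta(n^{\ell-1})$. Finally, on some instances, no encoding gives the program a positive approximation ratio for all nonnegative objectives unless weights of size $2^{n^{1-o(1)}}$ are allowed.

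## 1 Introduction

Weighted sums of payoffs are the standard tool for describing Pareto-optimal outcomes. They also offer a way to optimise over such outcomes. An important example is the $\mathcal{NP}$-hard problem of finding a Pareto-optimal matching of agents to objects that maximises a separate welfare objective (Biró and Gudmundsson, 2021). Van Rossum and Dollevoet (2025) prove that every Pareto-optimal matching maximises a positively weighted sum of payoffs, and formulate the problem as a bilinear program in which the weights are variables. To solve it reliably, they restrict the weights to an interval $[1,\bar w]$. They report no valid choice of $\bar w$, and their Proposition 15 gives an instance that requires $\bar w\ge(n-1)^{n-1}$.

This obstacle depends on the numbers that represent the preferences, whereas the set of Pareto-optimal matchings does not. The modeller is therefore free to choose other numbers. The effect can be large: after re-encoding, the instance just mentioned is solved exactly with $\bar w<en$. This raises the question of how far re-encoding can improve the formulation.

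Earlier work treats the choice of payoffs and the choice of weights separately. McLennan (2002) and Athanassoglou (2010) construct payoffs under which one given efficient assignment maximises total payoff. Aksoy et al. (2013) observe that common rank scores with equal weights do not reach all Pareto-optimal matchings. For fixed payoffs, widely separated weights imitate a serial dictatorship (see Che et al., 2020, footnote 4). Geometric scores are used to compute rank-maximal matchings (Irving et al., 2006), and Bérczi et al. (2021) show that the threshold ratio for this purpose is exactly two. In our problem, a single encoding must serve all Pareto-optimal matchings. We know of no earlier lower bound that holds for every encoding.

In this work, we give an explicit encoding for which
$$\bar w=\frac{(n+k-3)^{n+k-3}}{(n-2)^{n-2}(k-1)^{k-1}}\le4^{n-2},\qquad k:=\min\{\ell,n-1\},$$
is valid for all instances with $n\ge3$ agents and lists of length at most $\ell$, where $\ell\ge2$. Ties and any number of objects are allowed. Our main contribution is a matching lower bound. For $\ell\ge3$, no encoding improves the worst-case value of $\log\bar w$ by more than a factor $1-o(1)$, even if it is tailored to the entire preference profile. We also show that giving up exactness helps little: on some profiles, any positive approximation ratio requires weights of size $2^{n^{1-o(1)}}$. Both lower bounds assume that the encoding is fixed before the welfare objective.

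Section 2 defines the problem, and Section 3 develops the tools for our bounds. We analyse rank-based encodings in Section 4 and arbitrary encodings in Section 5. Section 6 concerns approximation.

## 2 Problem Description

Consider a set $\mathcal A$ of $n$ agents and a finite set of objects. The *options* of agent $i$ are her admissible objects and the outside option $\emptyset$. A *profile* $P$ gives each agent a weak order $\succeq_i$ on her options, with $\emptyset$ in the last indifference class. The *rank* $\rho_i(a)$ is the position of the class containing $a$, and the *length* of her list is $\rho_i(\emptyset)-1$. A profile is *strict* if it has no ties. We describe strict preferences by listing the admissible objects from best to worst.

A matching $M$ assigns an option $M(i)$ to each agent and uses each object at most once. An option is *free* if it is $\emptyset$ or an unmatched object. The matching is *Pareto-optimal* (PO) if no other matching makes some agent better off and none worse off. In a *serial dictatorship*, the agents take turns picking their best available option. On a strict profile, the outcome is PO (Abdulkadiroğlu and Sönmez, 1998).

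An *encoding* $u$ consists of real payoffs with $u_i(\emptyset)=0$ such that $u_i(a)\ge u_i(b)$ if and only if $a\succeq_i b$. A vector $\boldsymbol w>\boldsymbol 0$ *supports* $M$ if $M$ maximises $\sum_iw_iu_i(M(i))$ over all matchings. A supported matching is PO. Let $\mathcal X$ be the matching polytope, $U$ the payoff matrix of $u$, and $\boldsymbol c$ a welfare vector on the edges. The bounded weight program of van Rossum and Dollevoet (2025) is
$$\max\left\{\boldsymbol c^\top\boldsymbol x:\ \boldsymbol x\in\mathcal X,\ \ \boldsymbol w\in[1,\bar w]^n,\ \ \boldsymbol w^\top U\boldsymbol x\ge\boldsymbol w^\top U\boldsymbol x'\ \ \forall\boldsymbol x'\in\mathcal X\right\}.\tag{1}$$
For fixed $\boldsymbol w$, the feasible points form a face of $\mathcal X$ whose vertices are the matchings supported by $\boldsymbol w$. Hence, (1) yields the highest welfare of a PO matching for every $\boldsymbol c$ if and only if each PO matching is supported by some $\boldsymbol w\in[1,\bar w]^n$. Denote the least such $\bar w$ by $W(P,u)$. We study
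$$W(P):=\inf_uW(P,u),\qquad W(n,\ell):=\sup_PW(P),$$
where the supremum is over profiles with at most $n$ agents and lists of length at most $\ell$. The encoding may depend on $P$, but must serve all objectives. Without this requirement the question is void, as one could absorb the weights of an optimal matching into the payoffs.

Our bounds are expressed through the function
$$\Phi(a,b):=\frac{(a+b)^{a+b}}{a^ab^b}=\min_{0<\xi<1}(1-\xi)^{-a}\xi^{-b},\qquad a,b>0.$$
It is increasing in both arguments and satisfies $\Phi(ta,tb)=\Phi(a,b)^t$, $\Phi(a,a)=4^a$, and $(a/b)^b\le\Phi(a,b)\le(e(a+b)/b)^b$.

## 3 Structural Properties

We first recall the duality theorem for the assignment problem.

**Lemma 1** (Shapley and Shubik, 1971). *A vector $\boldsymbol w$ supports $M$ if and only if there exist prices $p\ge0$, equal to zero on all free options, such that $M(i)$ maximises $w_iu_i(a)-p(a)$ over the options $a$ of each agent $i$.*

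For the upper bound, we order the agents by who envies whom. The next lemma is a form of the standard envy graph argument (Abraham et al., 2004). Its layers play the role of the blocking sets of van Rossum and Dollevoet (2025).

**Lemma 2.** *Let $M$ be PO. The agents can be partitioned into nonempty layers $\mathcal A_0,\dots,\mathcal A_T$ with the following properties.*

1. *If $M(j)$ is an object and $M(j)\succeq_iM(i)$, then the layer of $j$ is at least that of $i$. It is strictly higher if $M(j)\succ_iM(i)$.*
2. *No agent strictly prefers a free option to her own. Agents outside $\mathcal A_0$ strictly prefer their own option to every free one.*

*Proof.* Form a digraph on $\mathcal A\cup\{*\}$. Include arc $(i,j)$ if $M(j)$ is an object with $M(j)\succeq_iM(i)$, arc $(i,*)$ if $i$ weakly prefers some free option to $M(i)$, and arc $(*,i)$ for every $i$. Call an arc strict if it arises from a strict preference. No strict arc lies on a cycle, since trading along that cycle would give a matching that dominates $M$. In particular, no arc $(i,*)$ is strict.

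Order the strongly connected components so that arcs between components point forward. The first component contains $*$ and every agent with an arc to $*$. Delete $*$, and discard this component if it becomes empty. The resulting sets have both properties. ∎

For the lower bounds, we consider strict profiles. Given $M$, let $\trianglelefteq$ be the smallest reflexive and transitive relation such that $a\trianglelefteq b$ whenever $a$ is free, or $a$ is an object whose holder prefers $b$. For any prices as in Lemma 1, $a\trianglelefteq b$ implies $p(a)\le p(b)$.

Fix $k\ge2$ and a set $I$ of agents. Give each $i\in I$ a *ladder*, that is, a sequence of options $o_i(1)\succ_i\dots\succ_io_i(k+1)$. For a given encoding, define
$$d_i(r):=u_i(o_i(1))-u_i(o_i(r)),\qquad \xi_i(r):=\frac{d_i(r)}{d_i(r+1)}.$$
Note that $0<\xi_i(r)<1$ for $2\le r\le k$.

**Definition 3.** A *chain* in $M$ is a sequence $(i_1,r_1),\dots,(i_h,r_h)$ with $h\ge3$, $i_t\in I$, and $a_t:=M(i_t)=o_{i_t}(r_t)$. We require that $r_1=1$, $r_h=k+1$, and $2\le r_t\le k$ otherwise, and that the following conditions hold.

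- **(C1)** For $t>1$, agent $i_t$ has an option $a\succeq_{i_t}o_{i_t}(1)$ with $a\trianglelefteq a_{t-1}$.
- **(C2)** For $t<h$, agent $i_t$ has an option $f\succeq_{i_t}o_{i_t}(r_t+1)$ with $f\trianglelefteq a_h$.

**Lemma 4.** *If $\boldsymbol w$ supports $M$, then every chain in $M$ satisfies*
$$\frac{w_{i_1}}{w_{i_h}}\ \ge\ Z:=\frac{d_{i_h}(k+1)}{d_{i_1}(2)}\prod_{t=2}^{h-1}\frac1{1-\xi_{i_t}(r_t)}.$$

*Proof.* Take prices from Lemma 1 and let $\Delta_t:=p(a_t)-p(a_h)$. Agent $i_t$ gains nothing by switching to the options in (C1) and (C2). Therefore,
$$\Delta_{t-1}\ge\Delta_t+w_{i_t}d_{i_t}(r_t)\quad(t>1),\qquad w_{i_t}\big(d_{i_t}(r_t+1)-d_{i_t}(r_t)\big)\ge\Delta_t\quad(t<h).$$
For $1<t<h$, eliminating $w_{i_t}$ gives $\Delta_{t-1}\ge\Delta_t/(1-\xi_{i_t}(r_t))$. At the two ends, we have $w_{i_1}d_{i_1}(2)\ge\Delta_1$ and $\Delta_{h-1}\ge w_{i_h}d_{i_h}(k+1)$. Combining these inequalities proves the claim. ∎

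The two factors of $Z$ pull in opposite directions. Small ratios $\xi$ keep the product small, but they stretch the payoff scale of an agent and enlarge the first factor. To exploit this, we let each agent play every role. A random chain of fixed length, in a random matching, is *balanced* if

- $i_1$ and $i_h$ are each uniformly distributed on $I$, and
- all pairs in $I\times\{2,\dots,k\}$ have the same expected number of occurrences.

All our distributions have finite support.

**Lemma 5.** *For every encoding, a balanced random chain satisfies $\mathbb E[\ln Z]\ge\ln\Phi(h-2,k-1)$.*

*Proof.* Let $\lambda:=(h-2)/(k-1)$. Each pair $(i,r)$ with $2\le r\le k$ occurs $\lambda/|I|$ times in expectation. Since $d_i(k+1)/d_i(2)=\prod_{r=2}^k\xi_i(r)^{-1}$, we obtain
$$\mathbb E[\ln Z]=\frac1{|I|}\sum_{i\in I}\sum_{r=2}^k\ln\frac1{\xi_i(r)\,(1-\xi_i(r))^{\lambda}}\ \ge\ (k-1)\ln\Phi(\lambda,1)=\ln\Phi(h-2,k-1).\qquad∎$$

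## 4 Rank-Based Encodings

We now give an encoding that comes with a valid weight bound. It charges each agent a penalty that grows geometrically with the rank of her option.

**Theorem 6.** *Let $n\ge3$, $\ell\ge2$, $k:=\min\{\ell,n-1\}$, and $\beta:=(n+k-3)/(k-1)$. Define $d(1):=0$, $d(r):=\beta^{r-2}$ for $r\ge2$, and*
$$u_i(a):=d(\rho_i(\emptyset))-d(\rho_i(a)).$$
*Every profile $P$ with at most $n$ agents and lists of length at most $\ell$ satisfies*
$$W(P,u)\le\Phi(n-2,k-1)\le4^{n-2}.$$

*Proof.* Note that $\beta\ge2$, and let $\mu:=\beta/(\beta-1)$. The gaps $g(r):=d(r+1)-d(r)$ satisfy $g(r)\ge1$ and $d(r)/g(r)\le\mu-1$ for all $r$. Moreover, $g(r)\le\beta^{k-1}$ for $r\le k$.

Let $M$ be PO, with layers as in Lemma 2. Every option that an agent strictly prefers to her own is an object held in a higher layer. Hence, agents in $\mathcal A_0$ receive rank at most $\min\{\ell+1,n\}=k+1$. Any other agent strictly prefers her option to $\emptyset$ and has at most $n-2$ agents in higher layers, so she receives rank at most $k$.

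Give price zero to the free options and to the objects of $\mathcal A_0$. For $t\ge1$, give price $p_t:=\beta^{k-1}\mu^{t-1}$ to the objects of $\mathcal A_t$. Set $w_i:=1$ on $\mathcal A_0$, and $w_i:=p_t/g(r)$ for an agent in $\mathcal A_t$ who receives rank $r$. Since $T\le n-1$,
$$1\le w_i\le\beta^{k-1}\mu^{n-2}=\Phi(n-2,k-1).$$

By Lemma 1, it remains to show that $M(i)$ minimises the cost $w_id(\rho_i(a))+p(a)$. An agent in $\mathcal A_0$ pays nothing, so she could only gain from a strictly better option. Such an option has price at least $p_1=d(k+1)$, which is at least her current cost.

An agent in $\mathcal A_t$ with $t\ge1$ and rank $r$ has cost $w_id(r)+p_t\le\mu p_t$. There are three kinds of alternatives.

- A strictly better option is held in a higher layer, and has price at least $\mu p_t$.
- An equally good option is held in layer $t$ or higher, and has price at least $p_t$.
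- A worse option has cost at least $w_id(r+1)=w_id(r)+p_t$.

None of them lowers her cost. ∎

In Proposition 15 of van Rossum and Dollevoet (2025), each agent has at most two positive payoffs. The lists thus have length at most two, and Theorem 6 gives $\bar w=\Phi(n-2,1)<en$.

Without re-encoding, their example is nearly the worst case. For integer payoffs in $\{0,\dots,K\}$, give weight $K^t$ to the agents of $\mathcal A_t$, and for $t\ge1$ give price $K^t$ to their objects. An agent outside $\mathcal A_0$ gains at most $K-1$ from a better option and loses at least one from a worse option. An agent in $\mathcal A_0$ gains at most $K$. By Lemma 1, $\bar w=K^{n-1}$ is valid. For $K=n$, this is within a factor $e$ of $(n-1)^{n-1}$.

For $\ell\ge n-1$, the penalties in Theorem 6 are $0,1,2,4,8,\dots$. Among scores that depend only on rank, this choice is exactly optimal.

**Proposition 7.** *For $n\ge3$, there is a complete strict profile $P$ with $n$ agents and $n$ objects such that $W(P,u)\ge4^{n-2}$ whenever $u_i(a)$ depends only on $\rho_i(a)$. Equality is possible only if the scores of the $n$ objects are a positive affine transformation of $0,-1,-2,-4,\dots,-2^{n-2}$.*

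*Proof.* For $t<n$, let the list of agent $t$ begin with $t-1,t-2,\dots,1,t,n$. Let the list of agent $n$ be $n-1,\dots,1,n$. The serial dictatorship with order $1,\dots,n$ gives object $t$ to agent $t$, at rank $t$.

Take the full lists as ladders. Then $(1,1),\dots,(n,n)$ is a chain: use object $t-1$ in (C1) and object $n$ in (C2). All agents have the same ratios $\xi(r)$, so Lemma 4 gives
$$W(P,u)\ge\prod_{r=2}^{n-1}\frac1{\xi(r)(1-\xi(r))}\ge4^{n-2}.$$
Equality forces $\xi(r)=1/2$ for all $r$. ∎

For comparison, equally spaced scores have $\xi(r)=(r-1)/r$ and require $\bar w\ge(n-1)\,(n-1)!$ on this profile.

## 5 Arbitrary Encodings

The profile of Proposition 7 has a single hard matching, to which an agent-specific encoding can adapt. We now construct profiles with so many hard matchings that adapting gains almost nothing. Section 5.1 treats lists of fixed length, and Section 5.2 treats long lists.

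### 5.1 Short Lists

**Proposition 8.** *For every fixed $\ell\ge3$, it holds that $W(n,\ell)=\Theta(n^{\ell-1})$. The lower bound is attained by strict profiles.*

*Proof.* The upper bound follows from Theorem 6. For the lower bound, let $N:=2+s(\ell-1)$ for an integer $s\ge1$, and take main agents $I:=\mathbb Z_N$. Agent $i$ has list $o_i(1),\dots,o_i(\ell)$, and these lists are disjoint. Setting $o_i(\ell+1):=\emptyset$ completes her ladder.

For each $i$ and $r\le\ell$, add two *helpers*: a filler with list $y,o_i(r)$, and a connector with list $y,o_i(r),o_{i+1}(1)$. Here, $y$ is a new object for each helper. Each helper also has a *guard*, who lists only this object. There are $(4\ell+1)N$ agents in total.

Fix $r_1:=1$, $r_N:=\ell+1$, and a sequence $r_2,\dots,r_{N-1}$ that contains each of $2,\dots,\ell$ exactly $s$ times. Draw $\gamma\in\mathbb Z_N$ uniformly and let $i_t:=\gamma+t$. For each $t\ge2$, we use the connector of $(i_{t-1},r_{t-1})$ and the fillers of $(i_t,r)$ with $2\le r<r_t$.

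Consider the following serial dictatorship. The unused helpers pick first, followed by all guards. This removes exactly the objects $y$. Agent $i_1$ then takes $o_{i_1}(1)$. For $t=2,\dots,N$, the connector takes $o_{i_t}(1)$, the fillers take $o_{i_t}(2),\dots,o_{i_t}(r_t-1)$, and agent $i_t$ takes $o_{i_t}(r_t)$.

The pairs $(i_t,r_t)$ form a chain. Indeed, (C1) holds because the connector prefers $a_{t-1}$ to $o_{i_t}(1)$, and (C2) holds because $o_{i_t}(r_t+1)$ is free. The chain is balanced, so Lemmas 4 and 5 give $W(P)\ge\Phi(N-2,\ell-1)\ge s^{\ell-1}$. We can choose $s=\Omega(n)$. ∎

### 5.2 Long Lists

The construction above spends $\Theta(\ell)$ helpers on each main agent, which is too many when $\ell$ is large. We therefore let the agents share their objects. The objects are divided into levels, and all agents rank the levels in the same order. Each level carries its own chain, and the losses multiply from one level to the next.

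**Lemma 9.** *For all integers $2\le k\le m$ and $q,L\ge1$, there is a strict profile $P$ with at most $q(m+3)(L+(m+1)!)$ agents and lists of length at most $L(k+1)$ such that*
$$W(P)\ge\Phi\big(Lq(m-1),\,L(k-1)\big).$$

*Proof.* Let $\Sigma$ be the set of permutations of $\{0,\dots,m\}$, and let $C:=\lceil L/(m+1)!\rceil$.

*Profile.* Level $b\in\{1,\dots,L\}$ consists of an object $z_b$ and of objects $(b,j,t)$ with $j\in\mathbb Z_q$ and $0\le t\le m$. We call $j$ the *cell* of the object. The list of an agent is the concatenation of one segment per level, in the order $b=1,\dots,L$. For each *class* $(j,\sigma)\in\mathbb Z_q\times\Sigma$, we create the following agents.

| Kind | Number | Segment at level $b$ |
|---|---|---|
| Main agent | $(m+1)C$ | $(b,j,\sigma(1)),\dots,(b,j,\sigma(k)),\ z_b$ |
| Connector | $C$ | $(b,j-1,\sigma(m)),\ (b,j,\sigma(1))$ |
| Sweeper | $C$ | $z_b,\ (b,j,\sigma(0))$ |

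The number of agents and the list lengths are as claimed. Let $I$ be the set of main agents. At level $b$, we use their segments as ladders.

*Random choices.* We make four independent choices.

First, draw $\theta\in[0,1)$ uniformly and set
$$r_t:=2+\left\lfloor\frac{(t-2+\theta)(k-1)}{m-1}\right\rfloor,\qquad 2\le t\le m.$$
Then $2\le r_t\le\min\{t,k\}$, and each of the values $2,\dots,k$ occurs $(m-1)/(k-1)$ times in expectation. As a function of $r_2,\dots,r_m$, fix $\tau_1,\dots,\tau_{m+1}\in\Sigma$ whose values at $1,2,\dots$ begin as follows:

- $\tau_1$ begins with $1,0$;
- for $2\le t\le m$, $\tau_t$ begins with $t-1,t-2,\dots,t-r_t+1,t$, followed by $0$ if $r_t<k$;
- $\tau_{m+1}$ begins with $m,m-1,\dots,m-k+1$.

Second, consider the digraph on $\{0,\dots,m\}$ with one arc from $\sigma(1)$ to $\sigma(m)$ for each $\sigma\in\Sigma$. Every ordered pair of distinct vertices is joined by $(m-1)!$ arcs, so there is an Euler tour. Follow it cyclically from a uniformly random arc to obtain $\pi_1,\dots,\pi_L\in\Sigma$. Each $\pi_b$ is uniform, no permutation occurs more than $C$ times, and $\pi_{b+1}(1)=\pi_b(m)$.

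Third, draw $j_1\in\mathbb Z_q$ uniformly and set $j_{b+1}:=j_b-1$.

Fourth, order the agents of each kind and class uniformly at random. Whenever we call such an agent, we take the next unused one in this order.

*Matching.* We define a serial dictatorship that exhausts the levels one by one. At level $b$, write $v_{j,t}:=(b,j,\pi_b(t))$. The main agents of class $(j,\pi_b\tau_t)$ have the segment $v_{j,\tau_t(1)},\dots,v_{j,\tau_t(k)},z_b$. Visit the cells in the order $j=j_b,j_b+1,\dots,j_b-1$, and proceed as follows in each of them.

1. In the first cell, call a main agent of class $(j,\pi_b\tau_1)$, the *opener*. In any other cell, call a connector of class $(j,\pi_b)$, who finds $v_{j-1,m}$ taken. In both cases, the agent picks $v_{j,1}$.
2. For $t=2,\dots,m$, call a main agent of class $(j,\pi_b\tau_t)$. The first $r_t-1$ entries of her segment are taken, so she picks $v_{j,t}$.

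After the last cell, call a main agent of class $(j_b-1,\pi_b\tau_{m+1})$, the *closer*, who picks $z_b$. Finally, for each $j$, call a sweeper of class $(j,\pi_b)$, who picks $v_{j,0}$. This exhausts level $b$. Agents who are never called pick at the very end. Let $M$ be the resulting PO matching.

There are enough agents for this procedure. For each $t$, at most $C$ levels satisfy $\pi_b\tau_t=\sigma$. Hence, at most $(m+1)C$ main agents of any class are called, and likewise at most $C$ connectors and $C$ sweepers.

*Within a level.* The main agents called at level $b$ form a chain of length $q(m-1)+2$. For (C1), the first entry of a member's segment is either the object of the previous member, or is held by a connector who prefers that object. For (C2), the entry after a member's own object is either $z_b$, or some $v_{j,0}$ held by a sweeper who prefers $z_b$.

Given $\theta$, the pair $(j_b,\pi_b)$ is uniform. Thus, each position of the chain is filled by a uniformly random main agent, and the chain is balanced. By Lemma 5, its value $Z_b$ satisfies
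$$\mathbb E[\ln Z_b]\ge\ln\Phi(q(m-1),k-1).$$

*Between levels.* For $i\in I$ and $b<L$, let $\delta_b(i)>0$ be the drop in payoff from $z_b$ to the next object on the list of $i$. Denote the opener and closer of level $b$ by $i_b^+$ and $i_b^-$. For both $i_b^-$ and $i_{b+1}^+$, the object following $z_b$ is
$$(b+1,\,j_b-1,\,\pi_b(m))=(b+1,\,j_{b+1},\,\pi_{b+1}(1)).$$
Agent $i_b^-$ holds $z_b$, and agent $i_{b+1}^+$ holds this next object. If $\boldsymbol w$ supports $M$, then exchanging the two objects cannot increase the weighted sum, so
$$w_{i_b^-}\,\delta_b(i_b^-)\ge w_{i_{b+1}^+}\,\delta_b(i_{b+1}^+).$$
Together with Lemma 4, this yields
$$\ln W(P,u)\ \ge\ \sum_{b=1}^L\ln Z_b+\sum_{b=1}^{L-1}\Big(\ln\delta_b(i_{b+1}^+)-\ln\delta_b(i_b^-)\Big)$$
for every outcome of the random choices. All openers and closers are uniform on $I$, so the second sum has expectation zero. Taking expectations gives $W(P,u)\ge\Phi(q(m-1),k-1)^L$ for every encoding $u$. ∎

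We can now prove our main result.

**Theorem 10.** *As $n\to\infty$, uniformly over all $\ell\ge3$,*
$$W(n,\ell)=\Phi\big(n-2,\ \min\{\ell-1,n-2\}\big)^{1-o(1)}.$$
*The lower bound is attained by strict profiles. In particular, there are complete strict profiles with $n$ agents and $n$ objects on which every encoding requires $\bar w\ge4^{n-o(n)}$.*

*Proof.* Theorem 6 gives the upper bound. For the lower bound, fix $\varepsilon>0$. We show that there is an $\ell_0$ such that
$$W(n,\ell)\ge\Phi(n,\ell)^{1-\varepsilon}\qquad\text{whenever }n\ge\ell\ge\ell_0.\tag{2}$$
This suffices, since Proposition 8 covers the finitely many $\ell<\ell_0$, and $W(n,\ell)\ge W(n,n)$ for $\ell>n$.

Choose $k\ge2$ with $(k-1)/(k+4)>1-\varepsilon$, and let $F:=(2k+3)!$. Set
$$L:=\left\lfloor\frac{\ell}{k+3}\right\rfloor-F,\qquad Y:=\left\lfloor\frac n{L+F}\right\rfloor,\qquad q:=\left\lfloor\frac Y{k+3}\right\rfloor,\qquad m:=\left\lfloor\frac Yq\right\rfloor-3.$$
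For large $\ell$, we have $L\ge1$. Since $n\ge\ell$, we have $Y\ge k+3$. It follows that $q\ge1$ and $k\le m\le2k+2$, so $(m+1)!\le F$. The profile of Lemma 9 thus has at most $Y(L+F)\le n$ agents and lists of length at most $\ell$.

By the choice of the parameters, $n<q(m+4)(L+F)$ and $\ell<(k+3)(L+F+1)$. Hence, $Lq(m-1)\ge\eta n$ and $L(k-1)\ge\eta\ell$ for
$$\eta:=\frac{k-1}{k+4}\cdot\frac L{L+F+1}.$$
Lemma 9 gives $W(n,\ell)\ge\Phi(n,\ell)^\eta$. For large $\ell$, we have $\eta\ge1-\varepsilon$, which proves (2).

For the final claim, take $\ell=n$. The profile has at most $n$ objects, because the serial dictatorship matches all of them. Add agents and objects until there are $n$ of each, and append all missing objects to the end of each list. If the new agents pick last, all called agents make the same picks as before. The proof of Lemma 9 then applies unchanged. ∎

## 6 Bounded Weight Heuristic

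When $\bar w$ is too small for exactness, (1) is still used as a primal heuristic. One might hope that a good encoding then guarantees some fraction of the optimal welfare. We show that this fails unless $\bar w$ is nearly exponential.

The idea is to force a hard matching by a single edge. For this, the list of each chain member must contain a free object just below her own, and none above it. We arrange this with the induced matchings that Ruzsa and Szemerédi (1978) obtain from progression-free sets. We use two classical results, for $N$ a large power of two.

- **Behrend (1946).** There is a set $S\subseteq\{0,\dots,N/2-1\}$ of size $Ne^{-O(\sqrt{\ln N})}$ in which $s+s''=2s'$ implies $s=s'=s''$.
- **Beneš (1965).** There is an acyclic network with $N$ inputs, $N$ outputs, and $O(N\log N)$ arcs in which every bijection from inputs to outputs is realised by vertex-disjoint paths.

Requiring a set of objects to be matched is also the basis of the hardness results of Saban and Sethuraman (2015).

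**Theorem 11.** *There is a constant $\kappa>0$ such that, for all large $n$, some strict profile with at most $n$ agents has the following property. For every encoding, there is a welfare vector $\boldsymbol c$, equal to one on a single edge and zero elsewhere, such that a PO matching has welfare one, while (1) has value zero whenever*
$$1\le\bar w<2^{\,n\,e^{-\kappa\sqrt{\ln n}}}.$$

*Proof.* Let $S=\{s_1,\dots,s_h\}$ be Behrend's set. As its elements are below $N/2$, its defining property also holds modulo $N$.

*Base profile.* The objects are the vertices of the Beneš network, together with objects $f_j$ for $j\in\mathbb Z_N$. Denote the inputs by $z_j$ and the outputs by $y_j$. There are three kinds of base agents.

- Each *main agent* $i\in I:=\mathbb Z_N$ has the list $y_i,\ z_{i+s_1},f_{i+s_1},\ \dots,\ z_{i+s_h},f_{i+s_h}$. Her ladder is $z_{i+s_1},\dots,z_{i+s_h}$.
- Each arc $(v,v')$ of the network has an *arc agent* with list $v,v'$.
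- Each object has a *filler*, who lists only that object.

For $\gamma\in\mathbb Z_N$, let $i_t:=\gamma+s_t$ and $j_t:=\gamma+2s_t$. The $i_t$ are distinct, and so are the $j_t$. Agent $i_t$ lists $z_{j_{t'}}$ and $f_{j_{t'}}$ precisely when $s_t+s=2s_{t'}$ for some $s\in S$, that is, when $t=t'$.

Choose vertex-disjoint paths from $z_{j_{t-1}}$ to $y_{i_t}$ for $t=2,\dots,h$. Let $B_\gamma$ consist of $i_1,\dots,i_h$, the arc agents on these paths, the filler of $y_{i_1}$, and the fillers of all $z_j$ and $f_j$ with $j\notin\{j_1,\dots,j_h\}$.

Run a serial dictatorship among $B_\gamma$. The fillers pick first, then $i_1$, then the arc agents along the path to $y_{i_2}$, then $i_2$, and so on. Every arc agent picks the head of her arc, agent $i_t$ picks $z_{j_t}$, and the objects $f_{j_t}$ remain unmatched. Call this matching $M_\gamma$.

*Triggers.* Add a *trigger* $g_\gamma$ for each $\gamma$, and let $\mathcal B$ be the set of base agents and triggers. For each $i\in\mathcal B$, add two objects $\alpha_i,\alpha_i'$ and a *guard* with list $\alpha_i,\alpha_i'$. Place $\alpha_i$ at the top of the list of $i$. Define
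$$Q_\gamma:=M_\gamma(B_\gamma)\ \cup\ \{\alpha_i:i\in\mathcal B\}\ \cup\ \{\alpha_i':i\in\mathcal B\setminus(B_\gamma\cup\{g_\gamma\})\}.$$
Trigger $g_\gamma$ lists the objects of $Q_\gamma$, starting with $\alpha_{g_\gamma}$, and then a new object $\omega_\gamma$. The final profile has $2|\mathcal B|=O(N\log N)$ agents, and $|Q_\gamma|=2|\mathcal B|-1$.

The edge $(g_\gamma,\omega_\gamma)$ belongs to a PO matching. To see this, let the agents of $\mathcal B\setminus(B_\gamma\cup\{g_\gamma\})$ pick first, then all guards, and then $B_\gamma$ in the order above. These agents take exactly $Q_\gamma$, after which $g_\gamma$ takes $\omega_\gamma$.

*Forcing.* Conversely, let $M$ be any PO matching containing $(g_\gamma,\omega_\gamma)$. We show that $M$ contains $M_\gamma$. No object of $Q_\gamma$ is free, so the $2|\mathcal B|-1$ agents other than $g_\gamma$ are matched exactly onto $Q_\gamma$.

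The set $Q_\gamma$ contains $2N-1$ objects $\alpha_g,\alpha_g'$ that belong to triggers $g$. These are admissible only to triggers and their guards, so they occupy all $2N-1$ such agents other than $g_\gamma$. Consequently, for each base agent $i\notin B_\gamma$, the objects $\alpha_i$ and $\alpha_i'$ go to $i$ and her guard. For $i\in B_\gamma$, the guard takes $\alpha_i$, since $\alpha_i'\notin Q_\gamma$. Hence, $B_\gamma$ is matched onto $M_\gamma(B_\gamma)$.

Every $i\in B_\gamma$ satisfies $M(i)\succeq_iM_\gamma(i)$. For fillers and arc agents, this holds because $M_\gamma(i)$ is the last object on their list. For $i_t$, it holds because $M$ is PO and the next object $f_{j_t}$ is free. As $M_\gamma$ arises from a serial dictatorship on the base objects, induction along the picking order gives $M(i)=M_\gamma(i)$ for all $i\in B_\gamma$.

*Weights.* It follows that $(i_1,1),\dots,(i_h,h)$ is a chain in $M$, with $k=h-1$. Condition (C1) holds since $y_{i_t}\trianglelefteq z_{j_{t-1}}$ along the chosen path, and (C2) holds since $f_{j_t}$ is free. The value $Z_\gamma$ of this chain depends only on $\gamma$ and the encoding.

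For uniform $\gamma$, the chain is balanced. By Lemma 5, some $\gamma$ has $Z_\gamma\ge\Phi(h-2,h-2)=4^{h-2}$. Let $\boldsymbol c$ indicate the edge $(g_\gamma,\omega_\gamma)$. If $\bar w<4^{h-2}$, then by Lemma 4 no matching supported by a vector in $[1,\bar w]^n$ contains this edge. Thus, (1) has value zero.

Finally, we can take $N=\Theta(n/\log n)$. This gives $h\ge ne^{-O(\sqrt{\ln n})}$ and proves the theorem. ∎

For encodings fixed before the objective, the worst-case weight bound is therefore $4^{n-o(n)}$ for exactness, and lies between $2^{n^{1-o(1)}}$ and $4^{n-2}$ for any positive approximation ratio. Whether $2^{o(n)}$ suffices in the latter case remains open.
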